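\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\fe}{f_\varepsilon}
\newcommand{\N}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title[ARCH models with arbitrary volatility]{Adaptive density estimation for ARCH models with arbitrary volatility, and the price of feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One observes $Y_t=\sigma_t\eta_t$, where the law of the i.i.d.\ noise is known and $\sigma_t$ may depend on the past noise. Comte, Dedecker and Taupin proved an oracle inequality for the density of $\ln\sigma_t^2$ under stationarity and fast mixing. We prove a pathwise oracle inequality, with explicit constants, that needs neither. For the time average of the conditional densities, and noise that is ordinary smooth or super smooth of order less than $1/2$, it bounds the risk by the squared bias plus $4+\epsilon$ times the i.i.d.\ variance term, up to $O(1/n)$. No estimator achieves a factor below $4$, whereas the best factor is $1$ when volatility and noise are independent. For the stationary density we obtain the earlier theorem under weaker assumptions, and we extend it to volatilities with long memory.
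\end{abstract}
\maketitle

\section{Introduction}

Let $Y_1,\dots,Y_n$ be observations from the ARCH-type model
\begin{equation}
Y_t=\sigma_t\eta_t ,
\end{equation}
in which the $\eta_t$ are i.i.d.\ with a known law, and $\eta_t$ is independent of $(\sigma_s,\eta_{s-1})_{s\le t}$. Taking logarithms of squares gives
\begin{equation}
Z_t=X_t+\varepsilon_t,\qquad Z_t=\ln Y_t^2,\quad X_t=\ln\sigma_t^2,\quad \varepsilon_t=\ln\eta_t^2 .
\end{equation}
The problem is to recover the distribution of the hidden $X_t$. It differs from ordinary deconvolution by the presence of \emph{feedback}: $X_t$ may depend on earlier values of the noise. We say that there is no feedback if the sequences $(X_t)$ and $(\varepsilon_t)$ are independent.

Write $u^*(x)=\int e^{ixy}u(y)dy$. Throughout, $\varepsilon_t$ has a density $\fe$, and $\fe^*$ does not vanish. Some statements also use the classical condition
\begin{equation}\label{noise}
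c_0\le |\fe^*(x)|\,(1+x^2)^{\gamma/2}e^{\mu|x|^\delta}\le c_0',\qquad x\in\R,
\end{equation}
with $c_0>0$ and either $\delta=\mu=0$, $\gamma>0$ (ordinary smooth noise) or $\delta,\mu>0$, $\gamma\ge0$ (super smooth noise). A uniform $\eta_t$ gives $\delta=0$, $\gamma=1$, and a Gaussian $\eta_t$ gives $\delta=1$. Let $P_m$ be the projection on the frequencies $[-\pi m,\pi m]$. The variance term of i.i.d.\ deconvolution at this cut-off is $\Delta(m)/n$, where
\[
\Delta(m)=\frac1{2\pi}\int_{-\pi m}^{\pi m}\frac{dx}{|\fe^*(x)|^2}\ \ge\ m .
\]

Kernel estimators for this model were studied by van Es, Spreij and van Zanten (2005). Comte, Dedecker and Taupin (2006a), henceforth CDT, carried over to it the adaptive method of Comte, Rozenholc and Taupin (2006). They assume \eqref{noise}, $\fe\in\LL_2$, stationarity, and that the density $g\in\LL_2$ of $X_t$ satisfies $\int x^2g^2\le M_2$. They also require the $\beta$- or $\tau$-coefficients of $(Z_t,X_t)$ to be $O(k^{-1-\theta})$ with $\theta>3$, and more in the $\tau$-case when $\delta=0$. Their Theorem 4.1 bounds the $\LL_2$-risk by
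\begin{equation}\label{cdt}
C_a\min_{m\le m_n}\Big[\|g-P_mg\|^2+\pen_0(m)+\frac{m^2(M_2+1)}n\Big]+\frac Cn .
\end{equation}
Here $a>1$ and $C_a>1$. The penalty $\pen_0(m)$ is $192a\Delta(m)/n$ if $\delta<1/3$, and a multiple of $m^{\min((3\delta-1)/2,\delta)}\Delta(m)/n$ otherwise.

Related adaptive results concern deconvolution without feedback (Comte, Dedecker and Taupin 2006b), linear functionals in ARCH models (Butucea and Comte 2009), stochastic volatility (Brenner Miguel 2022) and direct observations (Lerasle 2009, 2011; Ammous, Dedecker and Duval 2023). For dependent data, they assume stationarity and a rate of mixing. Kulik (2008) allows long memory, with no feedback and a deterministic bandwidth.

We remove the assumptions on the volatility and determine what this costs. One estimator serves for all the results below.

First, it satisfies a pathwise oracle inequality for every volatility process and every target (Theorem \ref{main}). The remainder measures how well the target fits the hidden sample. For the \emph{realized density}, the time average of the conditional densities of the $X_t$, this remainder is $O(1/n)$ uniformly over all processes, stationary or not.

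Second, for $\delta<1/2$ we find the best possible factor in front of $\Delta(m)/n$ in that inequality. It is $1$ without feedback and $4$ with feedback (Theorem \ref{sharp}). The lower bound uses a stationary volatility for which the $Z_t$ are exactly i.i.d., although the realized density lies at distance about $2\sqrt{\Delta(m)/n}$ from $g$.

Third, for the stationary density $g$ we improve \eqref{cdt} (Theorem \ref{stat}). The bias has constant $1$. For $\delta<1/2$ the penalty term becomes $(1+\epsilon)\Delta(m)/n$. For super smooth noise any $\theta>0$ suffices. Mixing can also be replaced by a second moment quantity, which covers long memory.

Several tools come from elsewhere. The estimator is a penalized form of the monotone shrinkage rule of Beran and D\"umbgen (1998). In Gaussian inverse problems, Stein-type rules are known to achieve the factor $1$ (Cavalier and Tsybakov 2002). Studying a shrinkage rule against arbitrary bounded errors is in the spirit of Donoho (1995). Centring at conditional densities to produce martingales is used by Wu and Mielniczuk (2002) and Kulik (2008). The volatility in our lower bound is built by posterior matching, a feedback coding scheme of Shayevitz and Feder (2011), extended to several dimensions by Ma and Coleman (2011). To our knowledge, its use for a statistical lower bound and the gap between $1$ and $4$ are new.

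Section 2 presents the model and examples, and Section 3 the estimator. The risk bounds are stated in Section 4 and proved in Section 5.

\section{The model and its dependence properties}

\subsection{Models and targets}
Our only standing assumption on the process is the following.
\begin{itemize}
\item[(A)] For some filtration $(\F_t)$, $X_t$ is $\F_{t-1}$-measurable, while $\varepsilon_t$ is $\F_t$-measurable and independent of $\F_{t-1}$.
\end{itemize}
It holds in model (1.1) with $\F_t=\sigma(\sigma_{s+1},\eta_s;s\le t)$. Stationary processes are indexed by $\mathbb Z$.

Without stationarity there is no common density, so another target is needed. Fix an integer $d\ge1$ and a filtration $(\G_t)$ to which $(X_t)$ is adapted. Unless otherwise stated, $\G_t=\sigma(X_s,\varepsilon_s;s\le t)$. Consider the condition
\begin{itemize}
\item[(R)] For $t\ge1$, the law of $X_t$ given $\G_{t-d}$ has a density $q_t$, and $\E\|q_t\|^2<\infty$.
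\end{itemize}
Here $\|\cdot\|$ is the norm of the real space $\LL_2=\LL_2(\R)$. Under (R), the realized density is
\[
\bar q_n=\frac1n\sum_{t=1}^nq_t .
\]
It describes the volatility over the period of observation, and it equals $g$ in i.i.d.\ deconvolution. Condition (R) does not ask for any decay of the dependence.

\subsection{Measures of dependence}
These are used only to estimate a stationary density $g$. With $\mathcal M_i=\sigma(X_1,\dots,X_i)$, put
\begin{align*}
\alpha(k)&=\sup_i\ \sup_{A\in\mathcal M_i,\,B\in\sigma(X_{i+k})}|\PP(A\cap B)-\PP(A)\PP(B)|,\\
\tau(k)&=\sup_i\ \E\sup_{\phi\ 1\text{-Lipschitz}}\big|\E(\phi(X_{i+k})|\mathcal M_i)-\E\phi(X_{i+k})\big| .
\end{align*}
The second coefficient, due to Dedecker and Prieur (2005), requires $\E|X_1|<\infty$. These numbers are at most the coefficients $\beta_\infty(k)$ and $\tau_\infty(k)$ of CDT, respectively. Under (R) we also use
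\[
\rho_n=\E\|\bar q_n-g\|^2 .
\]

\subsection{Application to ARCH models}
The next proposition is proved at the end of Section 5.

\begin{prop}\label{ex}
\begin{enumerate}
\item Let $\eta_t$ be standard Gaussian and $\sigma_t^2=a+a_1Y_{t-1}^2+b_1\sigma_{t-1}^2$, with $\sigma_{-2}^2\ge a$. For all $a,a_1,b_1>0$, including explosive values, {\rm(R)} holds with $d=3$.
\item Let $X_t=b_0+\sum_{j\ge1}b_jH(\eta_{t-j})$, where $\sum b_j^2<\infty$ and $b_j\ne0$ for at least two $j\ge1$. Assume that $H(\eta_0)$ is centred, is square integrable, and has a density of bounded variation. Then {\rm(R)} holds for some $d$, with $\G_t=\sigma(\eta_s;s\le t)$. Moreover $\rho_n=O(1/n)$ if $\sum|b_j|<\infty$, and $\rho_n=O(n^{1-2\varrho})$ if $b_j=O(j^{-\varrho})$ with $1/2<\varrho<1$.
\item Let $(X_t)$ be stationary and Gaussian, with positive one-step prediction variance. Then {\rm(R)} holds with $d=1$ and $\G_t=\sigma(X_s;s\le t)$, and $\rho_n\le C\,\E\|P_1(\bar q_n-g)\|^2$ with $C$ independent of $n$.
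\end{enumerate}
\end{prop}

Case (2) is the EGARCH model of Nelson (1991). It includes the long memory version of Bollerslev and Mikkelsen (1996).

Consider also the ARCH($\infty$) model $\sigma_t^2=a+\sum a_jY_{t-j}^2$, with $\E\eta_0^2=1$, $a>0$, $\sum a_j<1$ and $a_j=O(j^{-b})$. The logarithm is Lipschitz on $[a,\infty)$, so the coupling in Proposition 2.1 of CDT gives $\tau(k)=O((k^{-1}\ln k)^{b-1})$. For Gaussian $\eta_t$, the dependence condition of Theorem \ref{stat} therefore holds when $b>2$. The bound on $\tau_\infty$ listed in CDT meets their condition only when $b>12$.

\section{The estimators}

\subsection{The projection spaces}
Let $S_m$ be the space of functions in $\LL_2$ with spectrum in $[-\pi m,\pi m]$. If $\nu$ is a function in $\LL_2$ or a finite signed measure, $P_m\nu$ is the element of $S_m$ whose Fourier transform agrees with $\nu^*$ on that interval. We set $P_0=0$. A Dirac mass satisfies $\|P_m\delta_x\|^2=m$.

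\subsection{The minimum contrast estimators}
Define $K_m\in S_m$ by $K_m^*=1/\fe^*$ on $[-\pi m,\pi m]$, so that $\|K_m\|^2=\Delta(m)$. Put
\[
\hat g_m=\frac1n\sum_{t=1}^nK_m(\cdot-Z_t),\qquad \hat g_0=0 .
\]
Fix any integer $m_n\ge1$. For $1\le m\le m_n$, $\hat g_m$ minimizes over $S_m$ the contrast $\gamma_n(u)=\|u\|^2-2\langle u,\hat g_{m_n}\rangle$. These are the estimators of CDT, without truncation of the basis.

\subsection{Penalized combination of the estimators}
Set
\begin{gather*}
v(m)=\min\Big\{\Delta(m),\ \max_{|x|\le\pi m}|\fe^*(x)|^{-2}\cdot\frac1{2\pi}\int_{-2\pi m}^{2\pi m}|\fe^*|\Big\},\qquad y_m=1+\ln(m^2\Delta(m)),\\
p(m)=\frac1n\Big(\sqrt{\Delta(m)}+2\sqrt{v(m)y_m}+6y_m\sqrt{\Delta(m)/n}\Big)^2 .
\end{gather*}
For a fixed $\kappa\in(0,1]$, the penalty is
\begin{equation}
\pen(m)=(1+\kappa)^3p(m),\qquad \pen(0)=0 .
\end{equation}
It is increasing in $m$ and depends on the model only through $\fe$. Instead of selecting one index, we minimize over nonnegative weights:
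\begin{equation}\label{est}
\tilde g=\sum_{m=1}^{m_n}\hat w_m\hat g_m,\qquad
\hat w=\mathop{\rm arg\,min}_{w\in[0,\infty)^{m_n}}\Big\{\gamma_n\Big(\sum_mw_m\hat g_m\Big)+2\sum_mw_m\pen(m)\Big\}.
\end{equation}
We check in Section 5.1 that $\hat w$ is unique and that $\sum\hat w_m\le1$.

\section{Density estimation bounds}

\subsection{Adaptive bound for an arbitrary volatility}
Let $L_n=n^{-1}\sum_{t=1}^n\delta_{X_t}$. For $f\in\LL_2$ define
\begin{equation}\label{disc}
D_n(f)=\max_{1\le m\le m_n}\Big(\|P_m(L_n-f)\|-\kappa\sqrt{\Delta(m)/n}\Big)_+ .
\end{equation}
It vanishes when $f$ fits the hidden sample to within a fraction of the noise level at every cut-off.

\begin{thm}\label{main}
Assume {\rm(A)}.
\begin{enumerate}
\item There is a random variable $\zeta$ with $\E\zeta^2\le66/n$ such that, simultaneously for all $f\in\LL_2$,
\begin{equation}\label{path}
\|\tilde g-f\|^2\le\min_{1\le m\le m_n}\big[\|f-P_mf\|^2+4\,\pen(m)\big]+\frac{12}\kappa\big(D_n(f)^2+\zeta^2\big).
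\end{equation}
\item If \eqref{noise} and {\rm(R)} hold, then $\E D_n(\bar q_n)^2\le C/n$, and
\begin{equation}\label{real}
\E\|\tilde g-\bar q_n\|^2\le\E\min_{1\le m\le m_n}\big[\|\bar q_n-P_m\bar q_n\|^2+4\,\pen(m)\big]+\frac Cn ,
\end{equation}
where $C$ depends only on $\fe$, $d$ and $\kappa$.
\end{enumerate}
\end{thm}

To describe the size of the penalty we use the condition
\begin{equation}\label{mn}
\ln\Delta(m_n)=o(\sqrt n),
\end{equation}
which the range of CDT satisfies. Constants obtained under \eqref{mn} may depend on the sequence $(m_n)$.

\begin{prop}\label{size}
Assume \eqref{noise} and \eqref{mn}. If $\delta<1/2$, then for each $\epsilon>0$ there is $C$ such that
\[
\sqrt{np(m)}\le(1+\epsilon)\sqrt{\Delta(m)}+C\qquad\text{for all $n$ and }m\le m_n .
\]
If $\delta\ge1/2$, then $np(m)\le Cm^{\min(2\delta-1,\delta)}\Delta(m)$ on the same range.
\end{prop}

Thus $\pen(m)$ is never of larger order than $\pen_0(m)$, and it is of smaller order for $1/3<\delta<1$.

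\subsection{The best constant}
Fix $d$, the default filtration $(\G_t)$, and a sequence $m_n\to\infty$ satisfying \eqref{mn}. Consider a class of models satisfying (A) and (R). We call $c\ge0$ \emph{attainable} on this class if there are estimators $\check g_n$ based on $Z_1,\dots,Z_n$ and finite constants $c_1,c_2$ such that
\begin{equation}\label{att}
\E\|\check g_n-\bar q_n\|^2\le\min_{1\le m\le m_n}\Big[c_1\E\|\bar q_n-P_m\bar q_n\|^2+c\,\frac{\Delta(m)}n\Big]+\frac{c_2}n
\end{equation}
for every $n$ and every model in the class.

\begin{thm}\label{sharp}
\begin{enumerate}
\item Assume \eqref{noise} with $\delta<1/2$. Every $c>4$ is attainable on the class of all models. Every $c>1$ is attainable on the class of models without feedback. In both cases one can take $c_1=1$ and $\check g_n=\tilde g$, with $\kappa$ small enough.
\item Let $\fe$ be any density with nonvanishing Fourier transform. No $c<4$ is attainable, even on the class of strictly stationary, geometrically $\beta$-mixing models. No $c<1$ is attainable on the class of i.i.d.\ models without feedback.
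\end{enumerate}
\end{thm}

For $\delta<1/2$, arbitrary dependence within $(X_t)$ therefore leaves the best constant unchanged, while feedback multiplies it by four. The mixing rate in (2) is not uniform over the class.

For $\delta\ge1/2$, which includes Gaussian $\eta_t$, Theorem \ref{main} and the lower bound remain valid. In that range we make no claim that the penalty is optimal.

\subsection{Bounds for the stationary density}

\begin{thm}\label{stat}
Assume {\rm(A)} and \eqref{noise}, and let $(X_t)$ be strictly stationary with density $g\in\LL_2$. Suppose that one of the following holds:
\begin{enumerate}
\item $\alpha(k)=O(k^{-1-\theta})$ for some $\theta>0$, with $\theta>1/(2\gamma)$ if $\delta=0$;
\item $\tau(k)=O(k^{-1-\theta})$ for some $\theta>0$, with $\theta>1/\gamma$ if $\delta=0$;
\item condition {\rm(R)}.
\end{enumerate}
Put $r_n=1/n$ in cases {\rm(1)} and {\rm(2)}, and $r_n=1/n+\rho_n$ in case {\rm(3)}. Then
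\begin{equation}\label{statb}
\E\|\tilde g-g\|^2\le\min_{1\le m\le m_n}\big[\|g-P_mg\|^2+4\,\pen(m)\big]+Cr_n .
\end{equation}
The constant depends on $\fe$, on $\kappa$, and on the bound for the coefficients or, in case {\rm(3)}, on $d$. If $\delta<1/2$ and \eqref{mn} holds, then for any $c>1$ and $\kappa$ small enough, $4\,\pen(m)$ can be replaced by $c\Delta(m)/n$.
\end{thm}

Cases (1) and (2) contain all three cases of Theorem 4.1 of CDT, and so give all their adaptive rates. The conditions $\fe\in\LL_2$ and $\int x^2g^2<\infty$ are not needed, nor is $\gamma\ge3/2$ in the $\tau$-case.

Case (3) involves no mixing. In the long memory model of Proposition \ref{ex}(2), the risk is at most the i.i.d.\ bound plus $O(n^{1-2\varrho})$, with $\varrho$ unknown. One can also compare $\tilde g$ with the true risks of the $\hat g_m$, covariance terms included.

\begin{cor}\label{long}
In case {\rm(3)} of Theorem \ref{stat},
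\begin{equation}\label{true}
\E\|\tilde g-g\|^2\le C\min_{1\le m\le m_n}\big[\E\|\hat g_m-g\|^2+\pen(m)+\E\|\bar q_n-P_m\bar q_n\|^2\big].
\end{equation}
For the Gaussian processes of Proposition \ref{ex}{\rm(3)}, whatever their memory, the last term can be dropped. If in addition $\delta<1/2$ and \eqref{mn} holds, then
\[
\E\|\tilde g-g\|^2\le C\min_{1\le m\le m_n}\E\|\hat g_m-g\|^2+\frac Cn .
\]
\end{cor}

\section{Proofs}

For a random element $W$ of $\LL_2$ or of $\R$, we write $\N W=(\E\|W\|^2)^{1/2}$. The lemmas are collected in Section 5.5.

\subsection{Proof of Theorem \ref{main}}

\noindent\emph{Step 1: a deterministic inequality.}
The functions $\hat f_k=\hat g_k-\hat g_{k-1}$ are orthogonal. They are nonzero, because the empirical characteristic function is analytic and not identically zero. In the variables $\lambda_k=\sum_{m\ge k}w_m$, the criterion in \eqref{est} is
\[
\sum_{k=1}^{m_n}\Big\{(\lambda_k^2-2\lambda_k)\|\hat f_k\|^2+2\lambda_k\big(\pen(k)-\pen(k-1)\big)\Big\},
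\]
to be minimized over $\lambda_1\ge\dots\ge\lambda_{m_n}\ge0$. It is strictly convex and coercive. Replacing each $\lambda_k$ by $\min(\lambda_k,1)$ does not increase it. So there is a unique minimizer, denoted by $\lambda$ from now on, and $\sum\hat w_m=\lambda_1\le1$.

At the minimizer the derivative in $w_m$ is nonnegative, and it is zero if $\hat w_m>0$. This means that
\begin{equation}\label{kkt}
\sum_{k\le m}(1-\lambda_k)\|\hat f_k\|^2\le\pen(m),\qquad\text{with equality if }\hat w_m>0 .
\end{equation}
Multiplying by $\hat w_m$ and summing gives
\begin{equation}\label{kkt2}
\sum_k\lambda_k(1-\lambda_k)\|\hat f_k\|^2=\sum_m\hat w_m\pen(m).
\end{equation}

Let $f\in\LL_2$, $f_k=(P_k-P_{k-1})f$ and $e_k=\hat f_k-f_k$. Expanding the squares shows that
\[
\|\lambda_k\hat f_k-f_k\|^2=\lambda_k\|e_k\|^2+(1-\lambda_k)\|f_k\|^2-\lambda_k(1-\lambda_k)\|\hat f_k\|^2 .
\]
We sum over $k$, use \eqref{kkt2}, and set $\lambda_k=0$ for $k>m_n$. The result is the identity
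\[
\|\tilde g-f\|^2=\sum_m\hat w_m\big(\|\hat g_m-P_mf\|^2-\pen(m)\big)+\sum_{k\ge1}(1-\lambda_k)\|f_k\|^2 .
\]
Put
\[
T=\max_{m\le m_n}\big(\|\hat g_m-P_mf\|^2-\pen(m)\big)_+,\qquad B_m^2=\sum_{k\le m}(1-\lambda_k)\|f_k\|^2 .
\]
Then, for every $m\le m_n$,
\begin{equation}\label{basic}
\|\tilde g-f\|^2\le T+\|f-P_mf\|^2+B_m^2 .
\end{equation}
Since $f_k=\hat f_k-e_k$, Minkowski's inequality and \eqref{kkt} give $B_m\le\sqrt{\pen(m)}+\|\hat g_m-P_mf\|$. Hence
\begin{equation}\label{Bm}
B_m^2\le4\,\pen(m)+2T .
\end{equation}

\noindent\emph{Step 2: the noise.}
Write
\[
N_m=\hat g_m-P_mL_n=\frac1n\sum_{t=1}^n\xi_t,\qquad \xi_t=K_m(\cdot-Z_t)-P_m\delta_{X_t}.
\]
By (A), $\E(e^{ixZ_t}|\F_{t-1})=e^{ixX_t}\fe^*(x)$. Hence the $\xi_t$ are martingale differences in $\LL_2$, and
\begin{equation}\label{xi}
\|\xi_t\|\le2\sqrt{\Delta(m)},\qquad \E(\|\xi_t\|^2|\F_{t-1})=\Delta(m)-m .
\end{equation}
Let $u\in\LL_2$ be $\F_{t-1}$-measurable and put $\phi=K_m^*\overline{u^*}$. Then $\langle K_m(\cdot-Z_t),u\rangle=(2\pi)^{-1}\int e^{ixZ_t}\phi(x)dx$. The conditional second moment of this variable is at most
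\[
\frac1{4\pi^2}\iint|\fe^*(x-x')\phi(x)\phi(x')|\,dx\,dx'\le\frac1{4\pi^2}\int_{-2\pi m}^{2\pi m}|\fe^*|\int|\phi|^2 ,
\]
where we used $2|\phi(x)\phi(x')|\le|\phi(x)|^2+|\phi(x')|^2$. With Plancherel's formula and \eqref{xi}, this yields
\begin{equation}\label{weak}
\E(\langle\xi_t,u\rangle^2|\F_{t-1})\le v(m)\|u\|^2 .
\end{equation}

Let $\zeta_m=(\|N_m\|-\sqrt{p(m)})_+$ and $\zeta=\max_{m\le m_n}\zeta_m$. Apply Lemma \ref{mart} with $y=y_m+z$. Since $v(m)\le\Delta(m)$,
\[
\PP\Big(\sqrt n\,\zeta_m>\sqrt{\Delta(m)}\,(2\sqrt z+6z)\Big)\le e^{-y_m}e^{-z},\qquad z\ge0 .
\]
As $\int_0^\infty(2\sqrt z+6z)^2e^{-z}dz\le108$, we get
\[
n\E\zeta^2\le108\sum_{m\ge1}\Delta(m)e^{-y_m}=\frac{108\,\pi^2}{6e}\le66 .
\]

\noindent\emph{Step 3: proof of (1).}
By the definitions of $\zeta$ and $D_n(f)$, and because $\Delta(m)/n\le p(m)$,
\[
\|\hat g_m-P_mf\|\le(1+\kappa)\sqrt{p(m)}+\zeta+D_n(f).
\]
The inequality $(x+y)^2\le(1+\kappa)x^2+(2/\kappa)y^2$ then gives
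\begin{equation}\label{T}
T\le\frac4\kappa\big(\zeta^2+D_n(f)^2\big).
\end{equation}
Inequality \eqref{path} follows from \eqref{basic}, \eqref{Bm} and \eqref{T}.

\smallskip\noindent\emph{Step 4: proof of (2).}
We have
\[
nP_m(L_n-\bar q_n)=\sum_{i=0}^{d-1}\sum_{t=1}^n\Big\{\E(P_m\delta_{X_t}|\G_{t-i})-\E(P_m\delta_{X_t}|\G_{t-i-1})\Big\}.
\]
Each inner sum is a martingale. Its increments have norm at most $2\sqrt m$ and conditional second moment at most $m$. Therefore
\begin{equation}\label{lag}
\N{P_m(L_n-\bar q_n)}\le d\sqrt{m/n}.
\end{equation}
By Lemma \ref{mart} with $\Delta=v=m$, the norm of each inner sum exceeds $9y\sqrt{nm}$ with probability at most $e^{-y}$, for $y\ge1$. So, for every $s>0$,
\[
\E\|P_m(L_n-\bar q_n)\|^{2+2s}\le C(s,d)(m/n)^{1+s}.
\]
Lemma \ref{dyad}, with $a=0$ and $s$ large, gives $\E D_n(\bar q_n)^2\le C/n$. Since \eqref{path} holds for all $f$ at once, we may take $f=\bar q_n$, which proves \eqref{real}. \qed

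\subsection{Proof of Proposition \ref{size}}
By \eqref{noise}, $|\fe^*|^{-2}$ is at least a constant times $\max_{|x|\le\pi m}|\fe^*(x)|^{-2}$ on $[\pi m-m^{1-\delta},\pi m]$. Hence
\[
\max_{|x|\le\pi m}|\fe^*(x)|^{-2}\le Cm^{\delta-1}\Delta(m).
\]
If $\delta>0$, then $\fe^*$ is integrable and $y_m\le Cm^\delta$. So $v(m)y_m/\Delta(m)\le Cm^{\min(2\delta-1,\delta)}$.

If $\delta=0$, put $\gamma'=\min(\gamma,1/2)$. Then $\int_{-2\pi m}^{2\pi m}|\fe^*|\le Cm^{1-\gamma'}$ and $y_m\le C\ln(em)$. So $v(m)y_m/\Delta(m)\to0$.

In both cases $y_m\le1+3\ln\Delta(m_n)=o(\sqrt n)$, uniformly in $m\le m_n$. The claim for $\delta\ge1/2$ follows. For $\delta<1/2$, we get $\sqrt{np(m)}\le(1+\epsilon)\sqrt{\Delta(m)}$ when both $m$ and $n$ are large. For the other pairs with $m\le m_n$, the index $m$ is bounded, and so is $np(m)$. \qed

\subsection{Proof of Theorem \ref{sharp}}

\noindent{\bf Upper bounds.}
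Proposition \ref{size} gives $4\,\pen(m)\le4(1+\kappa)^6\Delta(m)/n+C/n$. By \eqref{real}, every $c>4$ is attainable.

Without feedback, (A) holds with $\F_t$ generated by $(\varepsilon_s)_{s\le t}$ and the whole sequence $(X_s)$. Moreover $\bar q_n$ is a function of $(X_s)$, so it is $\F_0$-measurable. Lemma \ref{fixed} and Theorem \ref{main}(2) show that every $c>1$ is attainable.

\smallskip\noindent{\bf Lower bound with feedback.}
Fix $m$ and $\epsilon\in(0,1)$. Take $g_\circ$, $f_\circ$ and $(\psi_k,\chi_k)_{k\le r}$ from Lemma \ref{sub}. Choose $B$ with $|\psi_k|\le Bg_\circ$ for all $k$; then $|\chi_k|\le B$. None of these objects depends on $n$, and the constants in $O(\cdot)$ may depend on them. Let $h=n^{-1/3}$, with $n$ so large that $hrB\le1/4$. For $u\in(-1,1)^r$, the function
\[
g^u=g_\circ+h\sum_ku_k\psi_k
\]
is a density in $S_m$, and $g^u*\fe=f_\circ\,(1+h\sum_ku_k\chi_k)$.

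\smallskip\noindent\emph{Step 1: a volatility with i.i.d.\ observations.}
For $z\in\R$, define a map $\Phi_z$ on $(-1,1)^r$ by
\[
(\Phi_zu)_k=u_k-\frac{a_k}2(1-u_k^2),\qquad a_k=\frac{h\chi_k(z)}{1+h\sum_{j<k}u_j\chi_j(z)} .
\]
The number $a_k$ depends only on $z,u_1,\dots,u_{k-1}$, and $|a_k|\le1/3$. As a function of $u_k$, the $k$th coordinate fixes $\pm1$ and has derivative $1+a_ku_k>0$. So $\Phi_z$ is a triangular diffeomorphism of the cube. Its Jacobian is the telescoping product
\begin{equation}\label{jac}
\prod_k(1+a_ku_k)=1+h\sum_ku_k\chi_k(z).
\end{equation}

Let $U_0$ be uniform on the cube. At time $t\ge1$, draw $X_t$ with density $g^{U_{t-1}}$ given the past, draw $\varepsilon_t$ independently, and set
\[
Z_t=X_t+\varepsilon_t,\qquad U_t=\Phi_{Z_t}U_{t-1}.
\]
Condition (A) holds with $\F_t=\sigma(X_{s+1},\varepsilon_s,U_s;s\le t)$.

Suppose that $U_{t-1}$ is uniform and independent of $(Z_1,\dots,Z_{t-1})$. Given these observations, $(U_{t-1},Z_t)$ has density $2^{-r}f_\circ(z)(1+h\sum u_k\chi_k(z))$. By \eqref{jac} and a change of variables, $(U_t,Z_t)$ has conditional density $2^{-r}f_\circ(z)$. By induction, every $U_t$ is uniform and \emph{the $Z_t$ are i.i.d.\ with density $f_\circ$}. In particular the Markov chain $(U_t,X_t,\varepsilon_t)$ is stationary.

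\smallskip\noindent\emph{Step 2: the time average of the conditional densities.}
Let $\ell(x)=\ln\frac{1+x}{1-x}$. For $x'=x-a(1-x^2)/2$ with $|a|\le1/3$,
\[
\ell(x')-\ell(x)=\ln\frac{1-a(1-x)/2}{1+a(1+x)/2}=-a+\frac{a^2x}2+O(|a|^3),
\]
uniformly in $|x|<1$. Expanding $a_k$ in powers of $h$, we obtain
\begin{equation}\label{logit}
\ell(U_{t,k})-\ell(U_{t-1,k})=-h\chi_k(Z_t)+h^2Q_{t,k}+O(h^3),
\end{equation}
where
\[
Q_{t,k}=\sum_{j<k}U_{t-1,j}\,\chi_j(Z_t)\chi_k(Z_t)+\tfrac12U_{t-1,k}\,\chi_k(Z_t)^2 .
\]
Given the chain up to time $t-1$, the density of $Z_t$ is $f_\circ(1+O(h))$. The $\chi_k$ are orthonormal for $f_\circ$. Hence $Q_{t,k}$ is the sum of $\frac12U_{t-1,k}$, a bounded martingale difference, and a term $O(h)$.

Sum \eqref{logit} over $t\le n$ and multiply by $2/(h\sqrt n)$. The left side telescopes, and $\ell$ is square integrable for the uniform law. This gives
\[
\frac h{\sqrt n}\sum_{t=1}^nU_{t-1,k}=\frac2{\sqrt n}\sum_{t=1}^n\chi_k(Z_t)+R_k,
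\]
with
\[
\N{R_k}=O\Big(\frac1{h\sqrt n}+h+h^2\sqrt n\Big)=O(n^{-1/6}).
\]
By Step 1, the vector $(n^{-1/2}\sum_t\chi_k(Z_t))_{k\le r}$ is centred with identity covariance. So $F_n=n^{-1}\sum_{t=1}^ng^{U_{t-1}}$ satisfies
\begin{equation}\label{four}
\liminf_{n\to\infty}n\E\|F_n-g_\circ\|^2\ge4\sum_k\|\psi_k\|^2\ge4(1-\epsilon)\Delta(m).
\end{equation}

\noindent\emph{Step 3: making the model mixing.}
Modify the chain as follows. At each time, with probability $n^{-2}$ and independently of everything else, replace $U_t$ by a new uniform variable. The induction of Step 1 is unchanged. Given that no replacement occurs at times $1,\dots,n$, the chain has its former law over that period. This event has probability tending to $1$, so \eqref{four} remains true.

Extend the stationary chain to $\mathbb Z$. A replacement erases the past, so $\beta_\infty(k)\le(1-n^{-2})^{k-1}$. Condition (R) holds with $q_t=\E(g^{U_{t-1}}|\G_{t-d})\in S_m$. We apply \eqref{lag} to $\bar q_n$, and also to $F_n$ with the filtration of the chain and lag $1$. This gives
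\begin{equation}\label{close}
\N{\bar q_n-F_n}\le(d+1)\sqrt{m/n}.
\end{equation}

\noindent\emph{Step 4: conclusion.}
Suppose that \eqref{att} holds. In the i.i.d.\ model without feedback with density $g_\circ\in S_1$, we have $\bar q_n=g_\circ$. Hence
\[
n\E\|\check g_n-g_\circ\|^2\le c\Delta(1)+c_2 .
\]
The observations have the same law in the model of Step 3, so this bound holds there too. In that model $\bar q_n\in S_m$. Once $m_n\ge m$, \eqref{att} therefore also gives
\[
n\E\|\check g_n-\bar q_n\|^2\le c\Delta(m)+c_2 .
\]
By the triangle inequality, \eqref{four} and \eqref{close},
\[
2\sqrt{(1-\epsilon)\Delta(m)}\le\sqrt{c\Delta(1)+c_2}+\sqrt{c\Delta(m)+c_2}+(d+1)\sqrt m .
\]
This holds for all $m$ and $\epsilon$. The Riemann--Lebesgue lemma gives $\Delta(m)/m\to\infty$. Letting $m\to\infty$ and $\epsilon\to0$, we get $c\ge4$.

\smallskip\noindent{\bf Lower bound without feedback.}
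Let the $X_t$ be i.i.d.\ with density $g_\circ+\sum\vartheta_k\psi_k\in S_m$, for $\vartheta$ near $0$. The observed densities $f_\circ(1+\sum\vartheta_k\chi_k)$ are differentiable in quadratic mean at $0$, with identity Fisher information. For such a family, the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) states that the maximal risk for a quadratic loss with matrix $G$ is at least $(1+o(1))\,{\rm tr}(G)/n$. Project $\check g_n$ on the affine span of the family, and let $G$ be the Gram matrix of the $\psi_k$. Then \eqref{att} implies $c\Delta(m)+c_2\ge(1-\epsilon)\Delta(m)$ for all $m$ and $\epsilon$. Hence $c\ge1$. \qed

\subsection{Proofs of Theorem \ref{stat} and Corollary \ref{long}}
By \eqref{path} and Lemma \ref{fixed}, the theorem follows from $\E D_n(g)^2\le Cr_n$. In case (3), this is a consequence of $D_n(g)\le D_n(\bar q_n)+\|\bar q_n-g\|$ and Theorem \ref{main}(2).

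For the other cases we use Proposition 4 of Dedecker and Doukhan (2003). For centred bounded variables $W_i$ with natural filtration $(\mathcal W_i)$, and for $q\ge2$, it states that
\[
\Big\|\sum_{i=1}^nW_i\Big\|_{\LL_q(\PP)}^2\le2q\sum_{i=1}^n\max_{i\le l\le n}\Big\|W_i\sum_{k=i}^l\E(W_k|\mathcal W_i)\Big\|_{\LL_{q/2}(\PP)} .
\]
Put $a=0$ in case (1) and $a=1$ in case (2). Choose $s\in(0,\theta)$, with $2\gamma s>1+a$ if $\delta=0$, and let $q=2+2s$. Take for $W_i$ the real or the imaginary part of $e^{ixX_i}-g^*(x)$.

The variables $A_k=\frac12|\E(W_{i+k}|\mathcal W_i)|$ lie in $[0,1]$. For $k\ge1$ they satisfy $\E A_k\le2\alpha(k)$ and $\E A_k\le|x|\tau(k)$. Since $A_0+\dots+A_k\le k+1$, telescoping gives
\[
\Big(\sum_{k\ge0}A_k\Big)^{1+s}\le(1+s)\sum_{k\ge0}(k+1)^sA_k .
\]
The right side has mean at most $C(1+|x|)^a$, because $s<\theta$. Thus
\[
\E|L_n^*(x)-g^*(x)|^{2+2s}\le C(1+|x|)^an^{-1-s}.
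\]
Plancherel's formula and Jensen's inequality on $[-\pi m,\pi m]$ give
\[
\E\|P_m(L_n-g)\|^{2+2s}\le Cm^a(m/n)^{1+s}.
\]
Lemma \ref{dyad} completes the proof of the theorem.

We turn to the corollary. Write
\begin{equation}\label{three}
\hat g_m-P_mg=N_m+P_m(L_n-\bar q_n)+P_m(\bar q_n-g).
\end{equation}
By \eqref{xi} and \eqref{lag},
\begin{equation}\label{low}
\E\|P_m(\bar q_n-g)\|^2\le3\E\|\hat g_m-P_mg\|^2+3(1+d^2)\Delta(m)/n .
\end{equation}
Since $\E\bar q_n=g$, we also have $\rho_n\le\E\|P_m(\bar q_n-g)\|^2+\E\|\bar q_n-P_m\bar q_n\|^2$. As $1\le\Delta(m)\le n\,\pen(m)$, inequality \eqref{true} follows from \eqref{statb}.

In the Gaussian case, use Proposition \ref{ex}(3) and \eqref{low} with $m=1$. Since $\|\hat g_1-P_1g\|\le\|\hat g_m-g\|$, we get
\[
\rho_n\le C\big(\E\|\hat g_m-g\|^2+1/n\big)\qquad\text{for every }m\ge1 .
\]
So the last term of \eqref{true} is not needed. Finally, \eqref{three} gives
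\[
\frac{\Delta(m)-m}n=\E\|N_m\|^2\le3\Big(\E\|\hat g_m-g\|^2+\frac mn+\rho_n\Big).
\]
As $4m\le\Delta(m)/2+C$, we obtain $\Delta(m)/n\le C(\E\|\hat g_m-g\|^2+1/n)$. Proposition \ref{size} then gives the last assertion. \qed

\subsection{Technical lemmas}
We use the inequality of Freedman (1975) in the following form. If real martingale differences $\vartheta_t$ satisfy $|\vartheta_t|\le b$, and their conditional variances sum to at most $V$, then
\begin{equation}\label{freed}
\PP\Big(\sum_t\vartheta_t>\sqrt{2Vy}+\tfrac23by\Big)\le e^{-y},\qquad y>0 .
\end{equation}
Dimension-free bounds for the norm of a martingale go back to Pinelis (1994). Janz (2026) gives bounds involving both the trace and the operator norm of the covariance. We include a short proof of the version we need.

\begin{lem}\label{mart}
Let $\xi_1,\dots,\xi_n$ be martingale differences in a separable real Hilbert space, and let $\E_{t-1}$ denote expectation given the past. Assume that $\|\xi_t\|\le2\sqrt\Delta$, that $\E_{t-1}\|\xi_t\|^2\le\Delta$, and that $\E_{t-1}\langle\xi_t,u\rangle^2\le v\|u\|^2$ for every $u$ measurable with respect to the past. Then, for $y\ge1$,
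\[
\PP\Big(\Big\|\sum_{t=1}^n\xi_t\Big\|>\sqrt{n\Delta}+2\sqrt{nvy}+6y\sqrt\Delta\Big)\le e^{-y}.
\]
\end{lem}

\begin{proof}
Let $M_t=\xi_1+\dots+\xi_t$ and $R_t=(\|M_t\|^2+(2n-t)\Delta)^{1/2}$. By concavity of the square root,
\[
R_t-R_{t-1}\le\frac{R_t^2-R_{t-1}^2}{2R_{t-1}}\le\vartheta_t:=\frac{\langle M_{t-1},\xi_t\rangle}{R_{t-1}}+\frac{\|\xi_t\|^2-\E_{t-1}\|\xi_t\|^2}{2R_{t-1}} .
\]
We have $R_{t-1}\ge\max(\|M_{t-1}\|,\sqrt{n\Delta})$ and $\E_{t-1}\|\xi_t\|^4\le4\Delta^2$. So the martingale differences $\vartheta_t$ satisfy
\[
|\vartheta_t|\le4\sqrt\Delta,\qquad (\E_{t-1}\vartheta_t^2)^{1/2}\le\sqrt v+\sqrt{\Delta/n}.
\]
By \eqref{freed}, with probability at least $1-e^{-y}$ we have $R_n\le\sqrt{2n\Delta}+x$, where
\[
x=(\sqrt{nv}+\sqrt\Delta)\sqrt{2y}+\tfrac83y\sqrt\Delta .
\]
On this event $\|M_n\|^2=R_n^2-n\Delta\le(\sqrt{n\Delta}+\sqrt2x)^2$. Finally, $\sqrt2x\le2\sqrt{nvy}+6y\sqrt\Delta$ for $y\ge1$.
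\end{proof}

\begin{lem}\label{dyad}
Assume \eqref{noise}. Let $s>0$ and $a\ge0$, with $2\gamma s>1+a$ if $\delta=0$. Suppose that a possibly random $f$ satisfies $\E\|P_m(L_n-f)\|^{2+2s}\le Am^a(m/n)^{1+s}$ for all $m\ge1$. Then $\E D_n(f)^2\le CA/n$, where $C$ depends only on $\fe,s,a,\kappa$.
\end{lem}

\begin{proof}
Both $\|P_m(L_n-f)\|$ and $\Delta(m)$ are nondecreasing in $m$. Moreover $(x-y)_+^2\le x^{2+2s}y^{-2s}$ for $x\ge0$ and $y>0$. Grouping the indices $2^j\le m<2^{j+1}$, we get
\[
\E D_n(f)^2\le\frac A{\kappa^{2s}n}\sum_{j\ge0}\frac{2^{(j+1)(1+s+a)}}{\Delta(2^j)^s}.
\]
If $\delta=0$, then $\Delta(m)\ge m^{2\gamma+1}/C$. If $\delta>0$, then $\Delta(m)$ grows faster than any power of $m$. In both cases the series converges.
\end{proof}

\begin{lem}\label{fixed}
Assume {\rm(A)}, \eqref{mn}, and \eqref{noise} with $\delta<1/2$. Let $c>((1+\kappa)^{5/2}+4\kappa)^2$. If $f$ is $\F_0$-measurable and $\E\|f\|^2<\infty$, then
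\[
\E\|\tilde g-f\|^2\le\min_{1\le m\le m_n}\Big[\E\|f-P_mf\|^2+c\,\frac{\Delta(m)}n\Big]+C\Big(\E D_n(f)^2+\frac1n\Big),
\]
where $C$ depends neither on $f$ nor on the process $(X_t)$.
\end{lem}

\begin{proof}
We sharpen the bound on $B_m$ in \eqref{basic}. Put $\hat w_0=1-\lambda_1$, so that $1-\lambda_k=\sum_{0\le l<k}\hat w_l$. Then
\begin{gather*}
B_m^2=\sum_{0\le l<m}\hat w_l\|(P_m-P_l)f\|^2,\\
\sum_{k\le m}(1-\lambda_k)\langle f_k,e_k\rangle=\sum_{0\le l<m}\hat w_l\langle(P_m-P_l)f,\hat g_m-P_mf\rangle .
\end{gather*}
Let $\phi_l$ be the unit vector in the direction of $(P_m-P_l)f$, or $0$ if that function is zero. Put $G_m=\max_{l<m}|\langle\phi_l,\hat g_m-P_mf\rangle|$. By the Cauchy--Schwarz inequality, the last sum is at most $B_mG_m$ in absolute value. Expanding $\|f_k+e_k\|^2$ in \eqref{kkt} gives $B_m^2-2B_mG_m\le\pen(m)$. Hence
\[
B_m\le\sqrt{\pen(m)}+2G_m\le\sqrt{\pen(m)}+2H_m+2\kappa\sqrt{\Delta(m)/n}+2D_n(f),
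\]
where $H_m=\max_{l<m}|\langle\phi_l,N_m\rangle|$.

The $\phi_l$ are $\F_0$-measurable, so the $\langle\phi_l,\xi_t\rangle$ are martingale differences. We use \eqref{freed}, \eqref{xi}, \eqref{weak} and $2me^{-y_m}\le1$. For $z\ge0$,
\[
\PP\Big(\sqrt nH_m>\sqrt{2v(m)(y_m+z)}+\tfrac43(y_m+z)\sqrt{\Delta(m)/n}\Big)\le e^{-z}.
\]
Since $y_m\ge1$, integration gives
\[
\sqrt n\,\N{H_m}\le\sqrt{2v(m)(y_m+1)}+\tfrac43(y_m+\sqrt2)\sqrt{\Delta(m)/n}\le\sqrt{np(m)}-\sqrt{\Delta(m)} .
\]
By Proposition \ref{size} with $\epsilon=\kappa$,
\[
\N{B_m}\le\big((1+\kappa)^{5/2}+4\kappa\big)\sqrt{\Delta(m)/n}+C/\sqrt n+2\N{D_n(f)} .
\]
We square this bound and insert it, with \eqref{T}, in \eqref{basic}.
\end{proof}

\begin{lem}\label{sub}
Let $m\ge1$ and $\epsilon\in(0,1)$. There exist a positive density $g_\circ\in S_1$ and functions $\psi_1,\dots,\psi_r\in S_m$ with the following properties.
\begin{enumerate}
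\item $\int\psi_k=0$, and $\psi_k/g_\circ$ is bounded.
\item With $f_\circ=g_\circ*\fe$, the functions $\chi_k=(\psi_k*\fe)/f_\circ$ are centred and orthonormal in $\LL_2(f_\circ(z)dz)$.
\item $\sum_k\|\psi_k\|^2\ge(1-\epsilon)\Delta(m)$.
\end{enumerate}
\end{lem}

\begin{proof}
The function
\[
\omega(x)=\frac{\sin^2(\pi x/2)}{\pi^2x^2}+\frac{\cos^2(\pi x/2)}{\pi^2(x-1)^2}
\]
is a bounded continuous density in $S_1$, and $\omega(x)\ge1/(2\pi^2(1+x^2))$. We take $g_\circ=\Lambda^{-1}\omega(\cdot/\Lambda)$, where $\Lambda\ge1$ will be large. Write $I(\phi)=\int(\phi*\fe)^2/f_\circ$.

Let $\iota\in(0,1)$. Choose a smooth, even, real function $\Psi^*$, supported in $[-(1+\iota)\pi,(1+\iota)\pi]$, with $\sum_l\Psi^*(x+2\pi l)^2=1$. This is Meyer's construction: $\Psi$ is a real Schwartz function with orthonormal integer translates. For an integer $J$, put $b=\pi m/(2J)$ and $A=(1+\iota)\pi/b$. Let $\mathcal B$ consist of the $2J$ functions
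\[
\sqrt{2/A}\,\Psi(x/A)\cos((2j-1)bx),\quad \sqrt{2/A}\,\Psi(x/A)\sin((2j-1)bx),\qquad 1\le j\le J .
\]
The Fourier transforms of the two functions of index $j$ vanish unless $(2j-2)b<|x|<2jb$. So all these functions lie in $S_m$ and have integral zero.

The translates $\phi_l=\phi(\cdot-lA)$, for $\phi\in\mathcal B$ and $l\in\mathbb Z$, are orthonormal. For different $j$ the spectra are disjoint. For equal $j$, the product of the trigonometric factors is a constant plus a term of frequency at least $2b$. That term integrates to zero against any product of two translates of $\Psi(\cdot/A)$, and the claim reduces to the orthonormality of the translates of $\Psi$.

Fix $\phi\in\mathcal B$ and $y\in\R$. Put $l=\lfloor\Lambda y/A\rfloor$ and $y_\Lambda=lA/\Lambda$. As $\Lambda\to\infty$, we have $y_\Lambda\to y$ and
\[
\frac{I(\phi_l)}\Lambda=\int\frac{(\E\phi(z-\varepsilon_1))^2}{\E\,\omega(y_\Lambda+(z-\varepsilon_1)/\Lambda)}\,dz\longrightarrow\frac{\|\phi*\fe\|^2}{\omega(y)} .
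\]
Indeed, the integrand converges pointwise. By the Cauchy--Schwarz inequality and the lower bound on $\omega$, it is at most $C_y\E[(1+(z-\varepsilon_1)^2)\phi(z-\varepsilon_1)^2]$, which is integrable in $z$.

Each $l$ corresponds to an interval of values of $y$ of length $A/\Lambda$. Fatou's lemma and $\int\omega=1$ therefore give
\begin{align*}
\liminf_{\Lambda\to\infty}\sum_{\phi\in\mathcal B}\sum_{|l|\le\Lambda^2}\frac1{I(\phi_l)}
&\ge\sum_{\phi\in\mathcal B}\frac1{A\|\phi*\fe\|^2}\\
&\ge\frac1{(1+\iota)\pi}\sum_{j=1}^J2b\min_{(2j-2)b\le x\le2jb}|\fe^*(x)|^{-2}.
\end{align*}
As $J\to\infty$, this Riemann sum tends to $\Delta(m)/(1+\iota)$. We choose $\iota$, then $J$, then $\Lambda$, so that the double sum on the left is at least $(1-\epsilon)\Delta(m)$.

Let $\mathbf I$ be the matrix of the quadratic form $I$ in the finite orthonormal family so obtained. It is positive definite because $\fe^*$ does not vanish. Define $(\psi_k)$ by applying $\mathbf I^{-1/2}$ to this family. The $\psi_k$ are Schwartz functions with integral zero, which gives (1) and (2). Finally,
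\[
\sum_k\|\psi_k\|^2={\rm tr}\,\mathbf I^{-1}\ge\sum_k\frac1{\mathbf I_{kk}}\ge(1-\epsilon)\Delta(m).\qedhere
\]
\end{proof}

\noindent{\bf Proof of Proposition \ref{ex}.}
(1) We have $X_t=\phi(X_{t-1}+W_{t-1})$, with $\phi(x)=\ln(a+e^x)$ and $W_t=\ln(a_1\eta_t^2+b_1)$. The density of $W_t$ has one singularity, of order $x^{-1/2}$, and belongs to $\LL_{4/3}$. The argument of $\phi$ is at least $\ln(ab_1)$, and there $\phi'\ge b_1/(1+b_1)$. So taking the image under $\phi$ multiplies the $\LL_{4/3}$ and $\LL_2$ norms of a density by at most a constant.

Given $\G_{t-3}$, the variable $X_{t-2}$ is known, and the density of $X_{t-1}$ is bounded in $\LL_{4/3}$. Young's inequality $\LL_{4/3}*\LL_{4/3}\subset\LL_2$ shows that the density of $X_t$ is bounded in $\LL_2$.

(2) Choose $d$ larger than two indices $j\ge1$ with $b_j\ne0$. The characteristic function $\Theta$ of $\sum_{1\le j<d}b_jH(\eta_{t-j})$ is then $O(x^{-2})$. We have $q_t^*(x)=\Theta(x)e^{ixW_t}$, where $W_t=b_0+\sum_{j\ge d}b_jH(\eta_{t-j})$. This proves (R). By the Efron--Stein inequality,
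\[
{\rm Var}\Big(\frac1n\sum_{t=1}^ne^{ixW_t}\Big)\le\frac{x^2\,\E H(\eta_0)^2}{n^2}\,\Sigma_n,\qquad
\Sigma_n=\sum_{i<n}\Big(\sum_{\max(i,0)<t\le n}|b_{t-i}|\Big)^2 .
\]
Since $\int x^2|\Theta|^2<\infty$, we get $\rho_n\le C\Sigma_n/n^2$. In the summable case, $\Sigma_n\le n(\sum|b_j|)^2$. In the other case, separating $i\ge-n$ from $i<-n$ gives
\[
\Sigma_n\le Cn\cdot n^{2-2\varrho}+Cn^2\sum_{j>n}j^{-2\varrho}\le Cn^{3-2\varrho}.
\]

(3) Let $W_t=\E(X_t|\G_{t-1})$, $s_0={\rm Var}\,X_t$ and $s_1={\rm Var}\,W_t<s_0$. Then $q_t$ is the normal density with mean $W_t$ and variance $s_0-s_1$, so (R) holds. If $s_1=0$, then $\rho_n=0$. Otherwise put $A_l=n^{-2}\sum_{t,t'=1}^n{\rm Corr}(W_t,W_{t'})^l$. Computing Gaussian characteristic functions gives
\[
\E|\bar q_n^*(x)-g^*(x)|^2=e^{-s_0x^2}\sum_{l\ge1}\frac{(s_1x^2)^l}{l!}A_l .
\]
By Schur's product theorem $A_l\ge0$, and clearly $A_l\le A_2$ for $l\ge2$. Since $s_1<s_0$, integration over $\R$ gives $\rho_n\le C(A_1+A_2)$. Integrating the first two terms over $[-\pi,\pi]$ gives $A_1+A_2\le C\,\E\|P_1(\bar q_n-g)\|^2$. \qed

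\begin{thebibliography}{99}
\bibitem{ADD} Ammous, S., Dedecker, J. and Duval, C. (2023). Adaptive directional estimator of the density in $\R^d$ for independent and mixing sequences. arXiv:2305.13572.
\bibitem{BD} Beran, R. and D\"umbgen, L. (1998). Modulation of estimators and confidence sets. \emph{Ann. Statist.} 26, 1826--1856.
\bibitem{BM} Bollerslev, T. and Mikkelsen, H. O. (1996). Modeling and pricing long memory in stock market volatility. \emph{J. Econometrics} 73, 151--184.
\bibitem{Br} Brenner Miguel, S. (2022). Volatility density estimation by multiplicative deconvolution. arXiv:2210.00054.
\bibitem{BC} Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. \emph{Bernoulli} 15, 69--98.
\bibitem{CT} Cavalier, L. and Tsybakov, A. B. (2002). Sharp adaptation for inverse problems with random noise. \emph{Probab. Theory Related Fields} 123, 323--354.
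\bibitem{CDTa} Comte, F., Dedecker, J. and Taupin, M.-L. (2006a). Adaptive density estimation for general ARCH models. arXiv:math/0609745.
\bibitem{CDTb} Comte, F., Dedecker, J. and Taupin, M.-L. (2006b). Adaptive density deconvolution with dependent inputs. arXiv:math/0606166.
\bibitem{CRT} Comte, F., Rozenholc, Y. and Taupin, M.-L. (2006). Penalized contrast estimator for adaptive density deconvolution. \emph{Canad. J. Statist.} 34, 431--452.
\bibitem{DD} Dedecker, J. and Doukhan, P. (2003). A new covariance inequality and applications. \emph{Stochastic Process. Appl.} 106, 63--80.
\bibitem{DP} Dedecker, J. and Prieur, C. (2005). New dependence coefficients. Examples and applications to statistics. \emph{Probab. Theory Related Fields} 132, 203--236.
\bibitem{Do} Donoho, D. L. (1995). De-noising by soft-thresholding. \emph{IEEE Trans. Inform. Theory} 41, 613--627.
\bibitem{ESZ} van Es, B., Spreij, P. and van Zanten, H. (2005). Nonparametric volatility density estimation for discrete time models. \emph{J. Nonparametr. Stat.} 17. arXiv:math/0206142.
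\bibitem{Fr} Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.
\bibitem{Ja} Janz, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.
\bibitem{Ku} Kulik, R. (2008). Nonparametric deconvolution problem for dependent sequences. \emph{Electron. J. Stat.} 2, 722--740.
\bibitem{L1} Lerasle, M. (2009). Adaptive density estimation of stationary $\beta$-mixing and $\tau$-mixing processes. \emph{Math. Methods Statist.} 18, 59--83.
\bibitem{L2} Lerasle, M. (2011). Optimal model selection for density estimation of stationary data under various mixing conditions. \emph{Ann. Statist.} 39, 1852--1877.
\bibitem{MC} Ma, R. and Coleman, T. P. (2011). Generalizing the posterior matching scheme to higher dimensions via optimal transportation. \emph{Proc. 49th Allerton Conference}.
\bibitem{Ne} Nelson, D. B. (1991). Conditional heteroskedasticity in asset returns: a new approach. \emph{Econometrica} 59, 347--370.
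\bibitem{Pi} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
\bibitem{SF} Shayevitz, O. and Feder, M. (2011). Optimal feedback communication via posterior matching. \emph{IEEE Trans. Inform. Theory} 57, 1186--1222.
\bibitem{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem{WM} Wu, W. B. and Mielniczuk, J. (2002). Kernel density estimation for linear processes. \emph{Ann. Statist.} 30, 1441--1459.
\end{thebibliography}

\end{document}
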